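# When Can Counterfactual No-Harm Be Certified? The Weakest Assumption and the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

No-harm policy learning limits the fraction of individuals whose outcome a policy makes worse. This fraction is not identified. Recent methods therefore constrain a product bound, which holds when the potential outcomes are non-negatively correlated given the covariates. Their guarantees depend on accurate outcome models. In this paper, we determine when, and at what cost, the product bound can be certified without trusting any outcome model. We first show that conditional positive correlation allows no improvement on the Fréchet bound. The necessary and sufficient assumption is positive correlation in every covariate subgroup. Next, we derive the sharp harm bound under this assumption. Finally, we find the exact minimax margin of a finite-sample certificate, and the resulting policy regret, when the outcome regressions happen to be $s$-smooth in $d$ dimensions. The rate is $n^{-\min(1/2,\theta)}$, where $\theta=4s/(4s+d)$ for $s\le1$ and

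$$\theta=\frac{2\{(d+3)s+d+1\}}{(d+4)(2s+d)}\quad\text{for } s\ge1 .$$

Root-$n$ certified learning is thus possible exactly when $s\ge\max(d/4,\,d/2-1)$.

## 1. Introduction

A treatment that helps on average can still hurt many of its recipients. Li et al. (2023) address this by maximizing the reward of a policy subject to a budget on its fraction negatively affected (FNA). Let $\mu_0(x)$ and $\mu_1(x)$ be the success probabilities without and with treatment. In general, the harm at $x$ can be as large as the Fréchet bound $\min\{\mu_0,1-\mu_1\}$. Li et al. show that non-negative conditional correlation of the potential outcomes lowers it to the product bound $\mu_0(1-\mu_1)$. The same budget then buys much more welfare.

Their root-$n$ guarantee assumes a correct parametric model for $\mu_0$, and later work assumes rates of convergence for the fitted regressions. If these conditions fail, the learned policy may exceed its budget without any warning. A trustworthy method should be safe at every sample size whether or not its models are right. A poor model should cost only reward.

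We ask whether the gain from positive correlation survives this requirement. The main difficulty is that treatment effects may vary on scales too fine for the data to resolve. A certificate must allow for the harm that such variation can hide, even when the true population is smooth. We quantify this allowance exactly.

Our contributions are as follows.

- We show that a method which is safe under conditional positive correlation must obey the Fréchet budget. We then characterize the weakest smoothness-free assumption under which the product bound can be certified.
- We derive the sharp harm bound under this assumption and show that it, too, can be certified.
- We prove matching upper and lower bounds, without logarithmic factors, for the margin of a certificate and for the regret of a safe learner.
- We give a certificate that only sorts the sample and counts adjacent pairs. It needs no knowledge of the covariate law and is root-$n$ above the optimal smoothness threshold.

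## 2. Related Work

**Harm Bounds and No-Harm Policy Learning.** Kallus (2022) gives sharp assumption-free bounds on the FNA. The product bound of Li et al. (2023) has been extended to ranges of correlations (Wu et al., 2024), plug-in policies (Wu et al., 2025), and odds-ratio restrictions (Scauda et al., 2026). Mandel & Rodan (2026) study positive dependence for ordinal outcomes. Ji et al. (2023) obtain inference that tolerates wrong outcome models, and Jin & Egami (2026) obtain finite-sample safe policies that are asymptotically optimal for the Fréchet budget. We show that conditional positive correlation cannot improve on that benchmark, and we identify the assumption that can.

**Distribution-Free Inference and Functional Estimation.** Our impossibility arguments use the fine-scale randomization idea of Shah & Peters (2020) and Barber (2020). One-sided inference without smoothness goes back to Donoho (1988). When smoothness is trusted, quadratic functionals have rate $n^{-\min\{1/2,\,4s/(4s+d)\}}$ (Bickel & Ritov, 1988; Birgé & Massart, 1995; Robins et al., 2009). Our case $s\le1$ follows their arguments, and our lower bounds use the second-moment method (Ingster & Suslina, 2003). To our knowledge, the exponent and the construction for $s>1$ are new. Comparing sorted neighbours appears in Chatterjee (2021), and pairing on $\mu_0+\mu_1$ in Bai (2022).

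**Optimal Pooling.** Pooling to optimize a product of conditional means is studied by Rayo & Segal (2010) and Kramkov & Xu (2019). The geometry in our Lemma 5.1 is that of Lemmas 2.12 and 3.1 of Kramkov & Xu, and is closely related to the function of Fitzpatrick (1988). We give a short proof in rotated coordinates.

## 3. Preliminaries

### 3.1. Notation and Setup

We observe $n$ independent units $(X,T,Y)$. Here $X\in[0,1]^d$, the potential outcomes $Y(0),Y(1)$ are binary, $T$ is an independent fair coin, and $Y=Y(T)$. A known propensity score bounded away from 0 and 1 reduces to this case by subsampling. Except in Section 6.1, $X$ is uniform, so the covariate law is known.

A *population* $q$ is a measurable map from $x$ to the law of $(Y(0),Y(1))$ given $X=x$. A *model* is a set of populations. Write $\mu_t(x)=\mathbb E[Y(t)\mid X=x]$ and

$$m=\frac{\mu_0+\mu_1}2,\qquad \delta=\frac{\mu_1-\mu_0}2,\qquad v(x)=\operatorname{Cov}(Y(0),Y(1)\mid X=x).$$

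We call $m$ the prognostic score. For a policy $\pi:[0,1]^d\to[0,1]$, the product and Fréchet bounds are

$$u(\pi)=\mathbb E[\pi\,\mu_0(1-\mu_1)],\qquad w(\pi)=\mathbb E[\pi\min\{\mu_0,1-\mu_1\}].$$

The harm of the policy is

$$\mathrm{FNA}(\pi)=\mathbb E[\pi(X)\mathbb 1\{Y(0)=1,Y(1)=0\}]=u(\pi)-\mathbb E[\pi v].\tag{1}$$

As in Li et al. (2023), the reward is $R(\pi)=\mathbb E[\pi\{Y(1)-c(X)\}+\rho(1-\pi)Y(0)]$, with a known cost $|c|\le1$ and $\rho\in[0,1]$.

### 3.2. Certificates and Safe Learners

Fix $\alpha\in(0,1/4]$.

**Definition 3.1.** A possibly randomized procedure that returns a policy $\hat\pi$ and a number $\hat U$ is *valid* on a model $\mathcal M$ if

$$\mathbb P_q\{\mathrm{FNA}_q(\hat\pi)\le\hat U\}\ge1-\alpha\quad\text{for every }q\in\mathcal M.$$

If $\hat\pi=\pi$ is fixed, $\hat U$ is a *certificate* for $\pi$. If $\hat U=\lambda\in(0,1]$ is fixed, $\hat\pi$ is a *safe learner* with budget $\lambda$.

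## 4. The Assumption Needed to Certify No-Harm

### 4.1. Conditional Positive Correlation Does Not Certify the Product Bound

Call a population *deterministic* if both potential outcomes are functions of $X$. Such a population has $v=0$.

**Proposition 4.1.** *A procedure that is valid on all deterministic populations is valid on all populations. Under every population it satisfies $w(\hat\pi)\le\hat U$ with probability at least $1-\alpha$.*

In particular, a learner that is safe whenever $v\ge0$ must respect the Fréchet budget at every sample size. The same holds under conditional independence or conditional rank invariance, since deterministic populations satisfy both. This does not contradict Li et al. (2023). It shows that their gain depends on their conditions on the outcome regressions.

### 4.2. Positive Correlation in Every Subgroup Is Necessary and Sufficient

A *subgroup* is a weight $\omega:[0,1]^d\to[0,1]$ with $\mathbb E\omega>0$. Its potential outcomes have law $\mathbb E[\omega q]/\mathbb E\omega$.

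**Definition 4.2.** The model $\mathcal M_+$ consists of the populations in which $Y(0)$ and $Y(1)$ are non-negatively correlated in every subgroup. We call them *subgroup-positive*.

Li et al. motivate their assumption by a health status that affects both outcomes. Suppose that $X,Y(0),Y(1)$ are independent given a scalar health status, and that both success probabilities increase with it. Then the population is subgroup-positive, because two increasing functions of one variable are non-negatively correlated under any law.

Call a model *label-free* if it is closed under $q\mapsto q\circ\phi$ for measure-preserving maps $\phi$ of the cube. This formalizes the absence of smoothness or parametric assumptions. Lemma 5.1 below shows that $\mathcal M_+$ is label-free.

**Theorem 4.3** (Main result 1). *For a label-free model $\mathcal M$, the following are equivalent.*

*(a) Every policy $\pi$ has certificates $\hat U_n$, valid on $\mathcal M$, such that $\hat U_n\le u(\pi)+o_{\mathbb P}(1)$ under every population.*

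*(b) $\mathcal M\subseteq\mathcal M_+$.*

## 5. Proposed Sharp Bounds under Subgroup Positivity

Let $\Gamma$ be the set of 1-Lipschitz functions $\gamma:[0,1]\to\mathbb R$. One such function summarizes the constraints from all subgroups.

**Lemma 5.1.** *A population is subgroup-positive if and only if, for some $\gamma\in\Gamma$ and almost every $x$,*

$$v(x)\ \ge\ v_\gamma(x):=\max_{z\in[0,1]}\big[\{\delta(x)-\gamma(z)\}^2-\{m(x)-z\}^2\big].\tag{2}$$

Taking $z=m(x)$ shows that $v_\gamma\ge0$. Moreover, $v_\gamma(x)=0$ exactly when $\delta(x)=\gamma(m(x))$.

Call $\mu_0$ and $\mu_1$ *comonotone* if, outside a null set, they never order two covariate values in opposite ways. By Lipschitz extension, this means that $\delta=\gamma(m)$ almost everywhere for some $\gamma\in\Gamma$. In that case, which includes a constant risk ratio or odds ratio, subgroup positivity is simply $v\ge0$.

**Theorem 5.2** (Main result 2). *Let $\Gamma_\mu=\{\gamma\in\Gamma: v_\gamma\le\min(\mu_0,\mu_1)-\mu_0\mu_1\text{ a.e.}\}$.*

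*(a) The observed law is compatible with $\mathcal M_+$ if and only if $\Gamma_\mu\neq\emptyset$. The sharp upper bound on $\mathrm{FNA}(\pi)$ is then given by the convex program*

$$u^\sharp(\pi)=u(\pi)-\min_{\gamma\in\Gamma_\mu}\mathbb E[\pi v_\gamma].$$

*(b) If $\pi>0$ almost everywhere, then $u^\sharp(\pi)=u(\pi)$ if and only if $\mu_0,\mu_1$ are comonotone.*

*(c) There are certificates, valid on $\mathcal M_+$, with $\hat U_n\le u^\sharp(\pi)+o_{\mathbb P}(1)$ throughout $\mathcal M_+$.*

For example, let $(\mu_0,\mu_1)$ be $(0.4,0.6)$ on half of the population and $(0.2,0.8)$ on the other half. Treating everyone gives $w=0.30$, $u=0.10$ and $u^\sharp=0.09$.

## 6. Minimax Optimal No-Harm Policy Learning

We now require validity on all of $\mathcal M_+$, and measure performance on smooth populations. The Hölder norm $\|f\|_{C^s}$ is the maximum of the sup norms of the derivatives of order below $s$ and the Hölder seminorms of the highest of these. Fix $L\ge1$ and set

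$$\mathcal M_s=\{q\in\mathcal M_+:\|m\|_{C^s}\le L\},\qquad s^*=\max(d/4,\ d/2-1).$$

### 6.1. The Sort-and-Pair Certificate

In this subsection the covariate law is arbitrary and unknown. Choose any real-valued key function of $x$, possibly learned from separate data.

1. Keep unit $i$ with probability $\pi(X_i)$.
2. Sort the kept units by their keys, breaking ties at random. Let $X_{(1)},X_{(2)},\dots$ be their covariates.
3. Count the number $N_\times$ of adjacent pairs made of an untreated success and a treated failure. Report

$$\hat U=\frac{2N_\times}{n}+6\sqrt{\frac{\log(4/\alpha)}n}.$$

**Theorem 6.1.** *(a) For every covariate law and every key, $\hat U$ is valid on $\mathcal M_+$.*

*(b) Under every population, $\hat U\le u(\pi)+S_n/2+O_{\mathbb P}(n^{-1/2})$, where $S_n=n^{-1}\sum_i\{m(X_{(i+1)})-m(X_{(i)})\}^2$.*

*(c) Suppose that $\|m\|_{C^s}\le L$ with $s>s^*$, and that the covariate density is bounded away from zero and infinity. A key learned from $n$ additional units gives $\hat U\le u(\pi)+O_{\mathbb P}(n^{-1/2})$.*

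For $d\ge5$, the key sorts first by a rounded estimate of $m$ and then by location. Neighbours then have nearly the same estimation error, which cancels in $S_n$. For $d\le4$, location alone suffices.

### 6.2. The Optimal Rate

Return to uniform covariates, and define

$$r(n)=n^{-\min(1/2,\theta)},\qquad \theta=\begin{cases}\dfrac{4s}{4s+d},&0<s\le1,\\[2ex]\dfrac{2\{(d+3)s+d+1\}}{(d+4)(2s+d)},&s\ge1.\end{cases}$$

Then $\theta\ge1/2$ if and only if $s\ge s^*$.

**Theorem 6.2** (Main result 3). *There are constants $C,c_0>0$, depending only on $(s,d,L)$, with the following properties.*

*(a) Every policy $\pi$ has a certificate, valid on $\mathcal M_+$, such that*

$$\inf_{q\in\mathcal M_s}\mathbb P_q\big\{\hat U\le u(\pi)+C\,r\big(n/\log(2/\alpha)\big)\big\}\ge1-\alpha.$$

*(b) For all large $n$, every certificate for $\pi\equiv1$ that is valid on $\mathcal M_+$ satisfies*

$$\mathbb P_q\{\hat U\ge u(1)+c_0\,r(n)\}\ge1/2$$

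*for some $q\in\mathcal M_s$ with $\mu_0=\mu_1\in[1/4,3/4]$ and $v=0$.*

The upper bound needs no smoothness of the treatment effect. The lower bound holds at populations where both regressions are smooth and $u=u^\sharp=\mathrm{FNA}$. The table shows how the best margin on $\mathcal M_s$ depends on what is trusted.

| Validity required on | Best margin over $u(1)$ | Root-$n$ if and only if |
|---|---|---|
| all populations with $v\ge0$ | constant | never |
| $\mathcal M_+$ | $r(n)$ | $s\ge\max(d/4,\,d/2-1)$ |
| populations with $v\ge0$ and $s$-smooth $\mu_0,\mu_1$ (classical; margin over the same class) | $n^{-\min\{1/2,\,4s/(4s+d)\}}$ | $s\ge d/4$ |

**Remark 6.3** (Origin of the exponent). For $1<s<s^*$, the exponent $\theta$ lies strictly between $2s/(2s+d)$, the exponent of a one-step estimator, and $4s/(4s+d)$. The gradient of $m$ can be learned to accuracy $G=n^{-(s-1)/(2s+d)}$. Strata on which $m$ varies by $\varepsilon$ can therefore be slabs of thickness $\varepsilon$ and width $\varepsilon/G$. There are about $G^{d-1}\varepsilon^{-d}$ of them. Balancing the bias $\varepsilon^2$ against the noise $(G^{d-1}\varepsilon^{-d})^{1/2}/n$ gives $\varepsilon^2=n^{-\theta}$. The lower bound hides a treatment effect that oscillates across the unknown level sets of $m$.

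### 6.3. Regret of Safe Learners

Let $\Pi_0$ contain $K$ policies and let $\Pi=\{t\pi:t\in[0,1],\pi\in\Pi_0\}$. Let $\pi^*$ be the target of Li et al. (2023), which maximizes $R$ over $\Pi$ subject to $u(\pi)\le\lambda$.

**Corollary 6.4.** *(a) Some $\Pi$-valued learner is safe on $\mathcal M_+$ and satisfies, on $\mathcal M_s$ and with probability at least $1-\alpha$,*

$$R(\pi^*)-R(\hat\pi)\le C\lambda^{-1}\,r\big(n/\log(2K/\alpha)\big).$$

*(b) Let $\Pi_0=\{1\}$, $c=0$ and $\lambda\le1/12$. For all large $n$, every $\Pi$-valued learner that is safe on $\mathcal M_+$ has regret at least $c_1\lambda\,r(n)$ with probability at least $1/2$ under some $q\in\mathcal M_s$. Here $c_1>0$ depends only on $(s,d,L)$.*

Both $R$ and $u$ are Lipschitz in $L^1$. A class with polynomial covering numbers, such as a VC class, can therefore be replaced by a $1/n$-net at a logarithmic cost.

## 7. Conclusion

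Without trust in outcome models, the product bound can be certified exactly under subgroup positivity, and the optimal margin is $r(n)$.

Subgroup positivity remains a cross-world assumption, and it grows stronger as covariates become richer. If $X$ determines both outcomes, it says that benefit and harm do not both occur. Our results also assume binary outcomes and a known propensity score. We have not determined the rate below the threshold when the covariate law is unknown, or the rate at which $u^\sharp$ can be approached when $u^\sharp<u$.

## A. Proofs in Section 4

**Proof of Proposition 4.1.** Fix a population $q$. Let $\bar q_k$ be its average over dyadic cubes of side $2^{-k}$, so that $\|\bar q_k-q\|_1\to0$.

Draw $n$ units, with both potential outcomes, from $\bar q_k$, and run the procedure on their observed data. Give each visited cube the potential outcomes of its first visitor. Give each other cube an independent draw from $\bar q_k$. This defines a random deterministic population $q_k$ that is independent of the sampled covariates and treatments.

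Unless two units share a cube, the data coincide with a sample from $q_k$. Validity therefore gives

$$\mathbb P\{\mathrm{FNA}_{q_k}(\hat\pi)>\hat U\}\le\alpha+n^22^{-kd}.$$

Given the sample and the output, $\mathrm{FNA}_{q_k}(\hat\pi)$ has variance at most $2^{-kd}$. Its mean is within $n2^{-kd}+\|\bar q_k-q\|_1$ of $\mathrm{FNA}_q(\hat\pi)$. The sample law under $\bar q_k$ converges in total variation to that under $q$. Letting $k\to\infty$ gives $\mathbb P_q\{\mathrm{FNA}_q(\hat\pi)>\hat U+\varepsilon\}\le\alpha$ for every $\varepsilon>0$, which is validity at $q$.

For the last claim, apply this to the population with the same $\mu_0,\mu_1$ whose conditional harm is $\min\{\mu_0,1-\mu_1\}$. □

**Proof of Theorem 4.3.** *(a) implies (b).* Fix $q\in\mathcal M$ and a set $S$ of positive measure. Identify $S$, with normalized measure, with $[0,1)$. Let $Z_j$ be independent uniform variables. Put $\phi_k(x)=kx+Z_{\lfloor kx\rfloor}\bmod1$ on $S$ and $\phi_k(x)=x$ elsewhere. Each $\phi_k$ preserves measure. Hence $q\circ\phi_k\in\mathcal M$, and it has the same value of $\mathrm{FNA}(\mathbb 1_S)$ as $q$.

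Points in different pieces $[j/k,(j+1)/k)$ have independent uniform images in $S$. Let $q_S$ be $q$ with its values on $S$ replaced by their average. As $k\to\infty$, the sample law under $q\circ\phi_k$, averaged over $(Z_j)$, converges in total variation to the sample law under $q_S$. The certificates for $\mathbb 1_S$ therefore satisfy

$$\mathbb P_{q_S}\{\hat U_n\ge\mathrm{FNA}_q(\mathbb 1_S)\}\ge1-\alpha.$$

Letting $n\to\infty$ gives $\mathrm{FNA}_q(\mathbb 1_S)\le u_{q_S}(\mathbb 1_S)$. This says that the covariance in $S$ is non-negative. By Lyapunov's convexity theorem, every weight $\omega$ has a set $S$ with $\int_Sq=\int\omega q$. Thus $q\in\mathcal M_+$.

*(b) implies (a).* Use Theorem 6.1 with the *dyadic order*, obtained by interleaving the binary digits of the coordinates. Every dyadic cube is an interval in this order. Hence at most $\ell^{-d}$ adjacent pairs are split by the dyadic cubes of side $\ell$, and $S_n\to0$ if $m$ is continuous.

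For general $m$ and continuous $\tilde m$,

$$S_n(m)\le3S_n(\tilde m)+\frac6n\sum_{i=1}^n(m-\tilde m)^2(X_i).$$

Approximation in $L^2$ gives $S_n=o_{\mathbb P}(1)$. □

## B. Proofs in Section 5

**Proof of Lemma 5.1.** Any law of $(Y(0),Y(1))$ with parameters $(m,\delta,v)$ satisfies

$$\mathbb E[\{Y(0)-z+\gamma(z)\}\{Y(1)-z-\gamma(z)\}]=v+(m-z)^2-\{\delta-\gamma(z)\}^2.$$

The left side is linear in the law. Under (2), it is therefore non-negative in every subgroup. Setting $z$ equal to the subgroup's value of $m$ shows that its covariance is non-negative.

Conversely, let $\mathcal C$ be the closure of the set of subgroup laws. It is convex, its members have non-negative covariance, and it contains $q(x)$ for almost every $x$ by Lebesgue differentiation. A mixture of two members has covariance

$$tv+(1-t)v'+t(1-t)\{(m-m')^2-(\delta-\delta')^2\}\ge0.$$

Divide by $t(1-t)$ and take the infimum over $t\in(0,1)$. With the triangle inequality in the plane, this gives, for every $z$,

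$$|\delta-\delta'|\le\sqrt{(m-m')^2+(\sqrt v+\sqrt{v'})^2}\le\sqrt{v+(m-z)^2}+\sqrt{v'+(m'-z)^2}.$$

Define $\gamma(z)=\sup_{\mathcal C}\{\delta-\sqrt{v+(m-z)^2}\}$, which is 1-Lipschitz. The last display shows that $|\gamma(z)-\delta|\le\sqrt{v+(m-z)^2}$ throughout $\mathcal C$. This is (2). □

**Proof of Theorem 5.2.** (a) A covariance $v\ge0$ is compatible with Bernoulli means $\mu_0,\mu_1$ exactly when $v\le\min(\mu_0,\mu_1)-\mu_0\mu_1$. By Lemma 5.1, each compatible population in $\mathcal M_+$ has $v\ge v_\gamma$ for some $\gamma\in\Gamma_\mu$. Conversely, each $\gamma\in\Gamma_\mu$ gives such a population with $v=v_\gamma$. Now apply (1). The map $\gamma\mapsto v_\gamma$ is convex and continuous, and $\Gamma_\mu$ is compact by the Arzelà–Ascoli theorem, so the minimum is attained.

(b) Equality holds exactly when $v_\gamma=0$ almost everywhere for some $\gamma$, that is, when $\delta=\gamma(m)$.

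(c) Estimate $\int_Q\mu_t$ by $2n^{-1}\sum_i\mathbb 1\{X_i\in Q,T_i=t\}Y_i$ for every dyadic cube $Q$. These cubes form a VC class. Hence there are $\varepsilon_n\to0$ such that, under every population, all errors are at most $\varepsilon_n$ with probability at least $1-\min(\alpha,1/n)$.

Let $\hat U_n$ be the supremum of $\mathrm{FNA}_{q'}(\pi)$ over those $q'\in\mathcal M_+$ that match all estimates to within $\varepsilon_n$, with $\sup\emptyset=0$. This is valid.

Subgroup covariances are weak-* continuous in $q'$, so $\mathcal M_+$ is weak-* sequentially compact in $L^\infty$. Take any sequence in $\mathcal M_+$ whose cube integrals are within $2\varepsilon_n$ of the true ones. Its limit points lie in $\mathcal M_+$ and have the true $\mu_0,\mu_1$. Since $\mathrm{FNA}(\pi)$ is weak-* continuous, its upper limit along the sequence is at most $u^\sharp(\pi)$. □

## C. Proofs in Section 6

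### C.1. Proof of Theorem 6.1

Put $A=2(1-T)Y$ and $B=2T(1-Y)$. Their conditional means are $\mu_0$ and $1-\mu_1$. Index the kept units in sorted order, and let

$$D_i=(A_iB_{i+1}+A_{i+1}B_i)/2\in\{0,2\},$$

so that $\sum_iD_i=2N_\times$.

(a) Let $H_i$ indicate that unit $i$ is harmed, and put $\Delta_i=D_i-(H_i+H_{i+1})/2\in[-1,2]$.

Fix $j\in\{0,1,2\}$. Condition on the number of kept units, and on the keys and tie-breakers at positions congruent to $j+2$ modulo 3. The pairs $(i,i+1)$ with $i\equiv j$ are then independent. Up to order, each consists of two independent draws from one subgroup, namely the kept units whose keys lie between the neighbouring conditioned keys. The conditional mean of $\Delta_i$ is the covariance in that subgroup, which is non-negative.

Apply Hoeffding's inequality at level $\alpha/4$ to each of the three classes, and once more to the number of kept units that are harmed. With probability at least $1-\alpha$,

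$$\sum_iD_i\ge n\,\mathrm{FNA}(\pi)-1-\big(3\sqrt{3/2}+\sqrt{1/2}\big)\sqrt{n\log(4/\alpha)}.$$

This implies $\hat U\ge\mathrm{FNA}(\pi)$.

(b) Condition on the covariates and the auxiliary randomness. The $D_i$ are then bounded and 1-dependent. For a pair at $x,x'$, the mean of $D_i$ is the average of $\mu_0(1-\mu_1)$ at the two points, plus

$$\tfrac12\{\mu_0(x)-\mu_0(x')\}\{\mu_1(x)-\mu_1(x')\}\le\tfrac12\{m(x)-m(x')\}^2.$$

Chebyshev's inequality, applied first conditionally and then to the kept covariates, proves the claim.

(c) Below, $\ell$ ranges over dyadic side lengths, and $h$ is rounded to one.

If $d\le4$, use the dyadic order and take $h\asymp n^{-1/d}$. The function $m$ is $d/4$-Hölder. Classify each pair by the smallest cube of side $\ell\ge h$ that contains it. This gives

$$S_n\le Ch^{d/2}+\frac Cn\sum_{\ell\ge h}\ell^{d/2}\ell^{-d}\le Cn^{-1/2}.$$

Now let $d\ge5$. We use Theorem 2.1 of Chen & Christensen (2015). For bounded responses, an $s$-Hölder regression function on $[0,1]^d$, and a design density bounded away from zero and infinity, spline least squares has sup-norm error $O_{\mathbb P}\{(\log n/n)^{s/(2s+d)}\}$.

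Apply it to $\mathbb E[Y\mid X]=m$, and let $\hat m$ be a nearest point of the Hölder ball in sup norm. The interpolation inequality $\|\nabla f\|_\infty\le C\|f\|_\infty^{1-1/s}\|f\|_{C^s}^{1/s}$ shows that, with probability tending to one,

$$\|\nabla(\hat m-m)\|_\infty\le G:=n^{-(d-4)/(4d-4)}.$$

Here we used that $(s-1)/(2s+d)>(d-4)/(4d-4)$ is equivalent to $s>d/2-1$.

Put $\varepsilon=n^{-1/4}$ and $h\asymp\varepsilon/G$. Sort by $\lfloor\hat m/\varepsilon\rfloor$ and then by the dyadic order. A *cell of level $\ell$* is a non-empty intersection of a level set of $\lfloor\hat m/\varepsilon\rfloor$ with a dyadic cube of side $\ell$. Cells are intervals in this order.

For $\ell\ge h$, there are at most $C\ell^{1-d}/\varepsilon$ cells, and $m$ varies by at most $\varepsilon+CG\ell\le CG\ell$ on each. Classify pairs as before, counting separately those with no common cell. Then

$$S_n\le C\varepsilon^2+\frac{CG^2}{n\varepsilon}\sum_{\ell\ge h}\ell^{3-d}+\frac C{n\varepsilon}\le C\Big(\varepsilon^2+\frac{G^{d-1}\varepsilon^{2-d}}n+\frac1{n\varepsilon}\Big)\le Cn^{-1/2}.\qquad□$$

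### C.2. Proof of Theorem 6.2(a)

**A certificate from a partition.** Let $\mathcal S$ be a finite partition and put $p_S=\int_S\pi$. Omit cells with $p_S=0$, and define

$$U_{\mathcal S}=\sum_Sp_S^{-1}\int_S\pi\mu_0\int_S\pi(1-\mu_1).$$

Subgroup positivity gives $\mathrm{FNA}(\pi)\le U_{\mathcal S}$. In each subgroup $\pi\mathbb 1_S$, we have $\operatorname{Cov}(\mu_0,\mu_1)=\operatorname{Var}m-\operatorname{Var}\delta$. Hence

$$U_{\mathcal S}-u(\pi)\le V(\mathcal S):=\sum_S\min_{z\in\mathbb R}\int_S(m-z)^2.$$

From $k$ units, an unbiased estimator of $U_{\mathcal S}$ is

$$\hat U_{\mathcal S}=\frac1{k(k-1)}\sum_{i\ne j}\sum_S\frac{\pi(X_i)\pi(X_j)\mathbb 1\{X_i,X_j\in S\}}{p_S}A_iB_j.$$

The kernel has second moment at most $16|\mathcal S|$, and its conditional mean given either argument is at most 2. The variance is therefore at most $C(1/k+|\mathcal S|/k^2)$.

Let $e_k=C_1(k^{-1/2}+|\mathcal S|^{1/2}/k)$ for a large constant $C_1$, and let $W=\hat U_{\mathcal S}+e_k$. Under every population, $U_{\mathcal S}\le W\le U_{\mathcal S}+2e_k$ with probability at least $7/8$.

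We construct $\mathcal S$ from $k$ other units so that, on $\mathcal M_s$,

$$\mathbb E\big[V(\mathcal S)+|\mathcal S|^{1/2}/k\big]\le Cr(k).\tag{3}$$

Markov's inequality then gives $W\le u(\pi)+Cr(k)$ with probability at least $3/4$. Split the sample into an odd number of groups, at least $8\log(2/\alpha)$ and of that order, and take the median of the resulting values of $W$. Hoeffding's inequality gives both validity and the stated margin. If the groups are too small to form, report $\hat U=1$.

**Construction for $s\le1$.** Use cubes of side $h\asymp k^{-2/(4s+d)}$. Then $V\le Ch^{2s}$ and $|\mathcal S|=h^{-d}$, which gives (3).

**Construction for $s>1$.** We may assume $s\le d+1$, since the rate is already $k^{-1/2}$ at $s=d+1$.

Divide the cube into blocks of side $b\asymp k^{-1/(2s+d)}$. Let $(\varphi_j)$ be an orthonormal basis of the blockwise polynomials of degree below $s$. Put $\hat m=\sum_j\{k^{-1}\sum_iY_i\varphi_j(X_i)\}\varphi_j$. Taylor's theorem, and the inequality $\|\nabla P\|_2\le Cb^{-1}\|P\|_2$ for such polynomials, give

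$$\mathbb E\int|\nabla(\hat m-m)|^2\le C\big(b^{2s-2}+b^{-d-2}/k\big)\le Cb^{2s-2}.$$

Gradients are taken within blocks.

Put $\varepsilon=k^{-\theta/2}$, so that $\varepsilon^{d+4}\asymp k^{-2}b^{(s-1)(d-1)}$. Since $s\le d+1$, we have $\varepsilon\le Cb^s$. We can therefore divide each block into cubes $Q$ of side $h\asymp\varepsilon b^{1-s}$. Let $\mathcal S$ consist of the non-empty sets $\{x\in Q:\lfloor\hat m(x)/\varepsilon\rfloor=j\}$.

Poincaré's inequality on each $Q$ gives

$$\mathbb EV(\mathcal S)\le2\varepsilon^2+Ch^2\,\mathbb E\int|\nabla(\hat m-m)|^2\le C\varepsilon^2.$$

Each $Q$ contains at most $2+Ch\sup_Q|\nabla\hat m|/\varepsilon$ cells. For polynomials of bounded degree, $\sup_Q|\nabla\hat m|\le Ch^{-d}\int_Q|\nabla\hat m|$. Therefore

$$\mathbb E|\mathcal S|\le Ch^{1-d}/\varepsilon\le Ck^2\varepsilon^4.$$

This proves (3). □

### C.3. Proof of Theorem 6.2(b)

**Step 1: Reduction to two priors.** It suffices to find a prior $\Lambda_0$ on the stated subset of $\mathcal M_s$, a prior $\Lambda_1$ on $\mathcal M_+$, and a number $u_0$ such that

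$$\Lambda_0\{u(1)\le u_0\}\to1,\qquad\Lambda_1\{\mathrm{FNA}(1)\ge u_0+c_0r(n)\}\to1,\tag{4}$$

and such that the two mixture laws of the data are within $1/8+o(1)$ in total variation. Indeed, $\hat U\ge u_0+c_0r(n)$ then has probability at least $3/4-o(1)$ under $\Lambda_1$, and hence at least $5/8-o(1)$ under $\Lambda_0$.

We may use a Poisson sample of mean $\nu=2n$, since it contains at least $n$ units with probability tending to one.

Let $\mathbb E_*$ refer to a population with $m=m_*\in[1/4,3/4]$ and $\delta=0$. Relative to it, one observation from $(m,\delta)$ has likelihood ratio

$$1+\frac{(2Y-1)\{m-m_*+(2T-1)\delta\}}{m_*^Y(1-m_*)^{1-Y}},$$

with all functions evaluated at $X$. Let $\mathcal L_Q(m,\delta)$ be the product of these ratios over the $N_Q$ units in a region $Q$. Put $I=1/\{m_*(1-m_*)\}$. The Poisson product formula gives, for $\beta>0$,

$$\mathbb E_*\big[\beta^{N_Q}\mathcal L_Q(m,\delta)\mathcal L_Q(m',\delta')\big]=\exp\Big[\nu(\beta-1)|Q|+\nu\beta\!\int_Q\! I\{(m-m_*)(m'-m_*)+\delta\delta'\}\Big].\tag{5}$$

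**Step 2: The classical cases.** Here $\delta=v=0$, so all populations lie in $\mathcal M_+$.

If $\theta\ge1/2$, take $m=1/3$ under $\Lambda_0$ and $m=1/3+a/\sqrt n$ under $\Lambda_1$, with $a$ small.

If $s\le1$ and $\theta<1/2$, take $m=1/2$ under $\Lambda_1$. Under $\Lambda_0$, take

$$m=\tfrac12+ah^s\sum_Q\sigma_Q\psi\big((x-x_Q)/h\big).$$

Here the cubes $Q$ have corners $x_Q$ and side $h\asymp n^{-2/(4s+d)}$, the $\sigma_Q$ are independent fair signs, and $0\ne\psi\in C_c^\infty((0,1)^d)$. Then $u(1)=1/4-a^2h^{2s}\|\psi\|_2^2$. By (5),

$$1+\chi^2=\cosh\big(4\nu a^2h^{2s+d}\|\psi\|_2^2\big)^{h^{-d}}\le e^{Ca^4}.$$

A small $a$ settles this case.

**Step 3: Construction for $1<s<d/2-1$.** Set

$$b\asymp n^{-1/(2s+d)},\qquad\eta=a_0b^s,\qquad\varepsilon=a_1n^{-\theta/2},\qquad\kappa=\varepsilon/\eta,$$

with $1/b$ an integer. The constant $a_1\le1$ is chosen last, and constants $C$ do not depend on it. Since $s<d+1$, the ratio $\kappa$ decreases polynomially in $n$. Fix an integer $J>d$ with $n\kappa^J\to0$.

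Choose $0\neq\Psi\in C_c^\infty(0,1)$ so that $g=\Psi^{(J)}$ is $1/2$-Lipschitz. For integers $0\le j\le1/\varepsilon$, put $g_j(z)=g(z/\varepsilon-j)$ and $\Psi_j(z)=\Psi(z/\varepsilon-j)$. For independent fair signs $\sigma_j$, define the $1/2$-Lipschitz function

$$\gamma_\sigma=\varepsilon\sum_j\sigma_jg_j.$$

Choose a closed cube $Q_0\subset(0,1)^d$ so large that

$$4c_2:=|Q_0|\int g^2-\tfrac43(1-|Q_0|)\|g\|_\infty^2>0.$$

Let $\psi\in C_c^\infty((0,1)^d)$ equal 1 on $Q_0$. Divide $[0,1]^d$ into blocks $Q$ of side $b$. For $x\in Q$, write $\bar x=(x-x_Q)/b$ and $\tilde x=(1,\bar x)\in\mathbb R^{d+1}$. The *core* $Q^\circ$ is the part of $Q$ where $\bar x\in Q_0$.

Draw independent vectors $\xi_Q$ from a symmetric density $f\in C_c^\infty(\mathbb R^{d+1})$, and set

$$m_\xi(x)=m_*(x)+\eta\,\psi(\bar x)\langle\xi_Q,\tilde x\rangle,\qquad m_*(x)=(1+x_1)/3.$$

For small $a_0$, we have $\|m_\xi\|_{C^s}\le L$ and $m_\xi\in[1/4,3/4]$. Both priors use $m=m_\xi$.

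- Under $\Lambda_0$, take $\delta=v=0$.
- Under $\Lambda_1$, take $\delta=\gamma_\sigma(m)$ and $v=0$ on the cores. Elsewhere, take $\delta=0$ and $v=\frac43\gamma_\sigma(m)^2$.

These are valid joint laws for large $n$. Under $\Lambda_1$, condition (2) holds with $\gamma_\sigma$. On the cores this follows from the Lipschitz property. Elsewhere, Cauchy–Schwarz gives

$$\gamma_\sigma(z)^2\le\{|\gamma_\sigma(m)|+|m-z|/2\}^2\le\tfrac43\gamma_\sigma(m)^2+(m-z)^2.$$

Thus $\Lambda_1$ is supported on $\mathcal M_+$.

We use the following identity repeatedly, writing $\xi$ for $\xi_Q$. Let $x\in Q^\circ$, let $F$ be smooth, and let $e$ be a unit vector with $\langle e,\tilde x\rangle\ne0$. Integrating by parts $J$ times in direction $e$ gives

$$\mathbb E_\xi[g_j(m_\xi(x))F(\xi)]=\Big(\frac{-\kappa}{\langle e,\tilde x\rangle}\Big)^J\int\Psi_j(m_\xi(x))\,\partial_e^J(Ff)(\xi)\,d\xi.\tag{6}$$

The $\Psi_j$ have disjoint supports, so $\sum_j|\Psi_j|\le C$.

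**Step 4: Separation of the harms.** We have

$$\mathrm{FNA}(1)=\int\{m(1-m)-\delta+\delta^2-v\}.$$

Let $\bar u=\mathbb E\int m_\xi(1-m_\xi)$, and condition on $\sigma$. On a core, (6) with $e=(1,0,\dots,0)$ gives $|\mathbb E\delta(x)|\le C\varepsilon\kappa^J=o(\varepsilon^2)$.

The function $\sum_jg_j^2-\int g^2$ is $\varepsilon$-periodic with mean zero, so it has an antiderivative of size $O(\varepsilon)$. One integration by parts gives $\mathbb E\delta(x)^2=\varepsilon^2\{\int g^2+O(\kappa)\}$ on the cores. Off the cores, $v\le\frac43\varepsilon^2\|g\|_\infty^2$. Hence the conditional mean of $\mathrm{FNA}(1)$ under $\Lambda_1$ is at least $\bar u+3c_2\varepsilon^2$ for large $n$.

Under either prior, given $\sigma$, the harm is a sum of $b^{-d}$ independent terms, each within $C\eta b^d$ of a constant. Its variance is $O(\eta^2b^d)=O(1/n)$, which is $o(\varepsilon^4)$ because $\theta<1/2$. Under $\Lambda_0$ the harm equals $u(1)$. Thus (4) holds with $u_0=\bar u+c_2\varepsilon^2$ and $c_0=c_2a_1^2$.

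**Step 5: Removing the mixture from the denominator.** Let

$$p_Q=\mathbb E_\xi\mathcal L_Q(m_\xi,0),\qquad\Delta_{Q,\sigma}=\mathbb E_\xi\mathcal L_Q(m_\xi,\delta_{\xi,\sigma})-p_Q.$$

Given $\sigma$, the blocks are independent, and $\mathbb E_*\Delta_{Q,\sigma}=0$. With an independent copy $\sigma'$, the divergence of the $\Lambda_1$-mixture from the $\Lambda_0$-mixture satisfies

$$1+\chi^2=\mathbb E_{\sigma,\sigma'}\prod_Q\{1+K_Q(\sigma,\sigma')\},\qquad K_Q=\mathbb E_*[\Delta_{Q,\sigma}\Delta_{Q,\sigma'}/p_Q].$$

Under $\xi$ and $-\xi$, the factors of $\mathcal L_Q(m_\xi,0)$ are $1\pm t_i$ with $|t_i|\le C\eta$. Symmetry of $f$ and the arithmetic–geometric mean inequality give $p_Q\ge\beta^{-N_Q}$ for some $\beta=1+C\eta^2$.

Define $\tilde K_Q=\mathbb E_*[\beta^{N_Q}\Delta_{Q,\sigma}\Delta_{Q,\sigma'}]$. Both $K_Q$ and $\tilde K_Q-K_Q$ are positive semidefinite kernels in $(\sigma,\sigma')$. By telescoping and the Schur product theorem, so is $\prod(1+\tilde K_Q)-\prod(1+K_Q)$. Such a kernel has non-negative mean over independent copies. Therefore

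$$1+\chi^2\le\mathbb E_{\sigma,\sigma'}\exp\sum_Q|\tilde K_Q|.\tag{7}$$

By (5), $\tilde K_Q=\mathbb E_{\xi,\xi'}[F_Q(e^{W_Q}-1)]$, where

$$F_Q=\exp\Big[\nu(\beta-1)b^d+\nu\beta\!\int_Q\! I(m_\xi-m_*)(m_{\xi'}-m_*)\Big],\qquad W_Q=\nu\beta\!\int_{Q^\circ}\! I\,\gamma_\sigma(m_\xi)\gamma_{\sigma'}(m_{\xi'}).$$

Since $\nu\eta^2b^d=O(1)$, $\log F_Q$ is a bounded constant plus a bilinear form in $(\xi,\xi')$ with bounded coefficients. Hence $F_Q$ and its derivatives up to order $J$ are bounded on the support of $f\otimes f$. Also $|W_Q|\le C\kappa^2\le1$.

Applying (6) with $e=(1,0,\dots,0)$ gives $|\mathbb E[F_QW_Q]|\le C\kappa^J$. Since $|e^W-1-W|\le W^2$ for $|W|\le1$,

$$\sum_Q|\tilde K_Q|\le Cb^{-d}\kappa^J+C\sum_Q\mathbb E_{\xi,\xi'}W_Q^2=o(1)+\sigma^\top M_{\sigma'}\sigma.\tag{8}$$

Here $M_{\sigma'}$ is positive semidefinite, because $W_Q$ is linear in $\sigma$.

**Step 6: A uniform trace bound.** The trace of $M_{\sigma'}$ is the mean of its quadratic form over $\sigma$. Expand $W_Q^2$ and use $|\gamma_{\sigma'}|\le\varepsilon$. For every $\sigma'$,

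$$\operatorname{tr}M_{\sigma'}\le Cn^2\varepsilon^4\sum_Q\iint_{Q^\circ\times Q^\circ}|\Phi(x,y)|\,dx\,dy,\qquad\Phi(x,y)=\mathbb E_\xi\sum_jg_j(m_\xi(x))g_j(m_\xi(y)).$$

Write $\bar x-\bar y=t=(t_1,t_\perp)$ with $t_\perp\in\mathbb R^{d-1}$. We bound $\Phi$ in two ways.

First, let $e$ be the unit vector proportional to $(-\langle t,\bar y\rangle,t)$. Then $\langle e,\tilde y\rangle=0$ and $\langle e,\tilde x\rangle\ge|t|/\sqrt{d+1}$. The factor $g_j(m_\xi(y))$ is constant in direction $e$. Using it as $F$ in (6) and summing over $j$ gives

$$|\Phi(x,y)|\le C\min\{1,(\kappa/|t|)^J\}.$$

Second, $\Phi(x,y)=0$ unless $|m_\xi(x)-m_\xi(y)|\le\varepsilon$ for some $\xi$ in the support of $f$. This requires $b|t_1|/3\le\varepsilon+C\eta|t|$. Since $\eta/b\to0$, it requires

$$|t_1|\le C(\varepsilon/b)(1+|t_\perp|/\kappa).$$

Combining the two bounds, and using $J>d$,

$$\iint_{Q^\circ\times Q^\circ}|\Phi|\le Cb^{2d}\,\frac\varepsilon b\int_{\mathbb R^{d-1}}\Big(1+\frac{|t_\perp|}\kappa\Big)\min\Big\{1,\Big(\frac\kappa{|t_\perp|}\Big)^J\Big\}dt_\perp\le Cb^{2d-1}\varepsilon\kappa^{d-1}.$$

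There are $b^{-d}$ blocks, so the definition of $\theta$ yields

$$\operatorname{tr}M_{\sigma'}\le Cn^2\varepsilon^5(b\kappa)^{d-1}\le Cn^2\varepsilon^{d+4}b^{-(s-1)(d-1)}\le Ca_1^{d+4}.\tag{9}$$

Finally, let $M$ be positive semidefinite with $\operatorname{tr}M\le1/4$, and let $Z$ be a standard Gaussian vector. Then

$$\mathbb Ee^{\sigma^\top M\sigma}=\mathbb Ee^{\sqrt2\langle Z,M^{1/2}\sigma\rangle}\le\mathbb Ee^{Z^\top MZ}=\det(\mathrm{Id}-2M)^{-1/2}\le e^{2\operatorname{tr}M}.$$

With (7)–(9), this gives $1+\chi^2\le\exp\{Ca_1^{d+4}+o(1)\}$. A sufficiently small $a_1$ makes the total variation distance at most $1/8$. Step 1 completes the proof. □

### C.4. Proof of Corollary 6.4

(a) For each $\pi\in\Pi_0$, compute the certificate $\hat U(\pi)$ of Theorem 6.2 at level $\alpha/(2K)$. Estimate $R(\pi)-R(0)$ by the sample mean of $\pi(X)\{2TY-2\rho(1-T)Y-c(X)\}$. Maximize the estimated reward of $t\pi$ subject to $t\hat U(\pi)\le\lambda$. A union bound shows that this learner is safe.

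Put $\Delta=Cr(n/\log(2K/\alpha))$. On $\mathcal M_s$, with probability at least $1-\alpha$, every certificate is at most $u(\pi)+\Delta$ and every reward error is at most $\Delta$. On this event, $\frac\lambda{\lambda+\Delta}\pi^*$ is feasible. This is the scaling device of Li et al. (2023, Theorem 6.4). Since $|R(\pi^*)-R(0)|\le3$, the regret is at most $3\Delta/\lambda+2\Delta$.

(b) Replace $Y(1)$ by $\max\{Y(1),Z\}$, where $Z$ is an independent fair coin. This transformation can be applied to the observed data. It halves $\mathrm{FNA}$, $u$ and every subgroup covariance, so it preserves $\mathcal M_+$.

Run the learner on the transformed data and let $\hat t$ be its output. Safety means that $\hat U=2\lambda/\hat t$ is a valid certificate for $\pi\equiv1$ in the original population. Take the population supplied by Theorem 6.2(b), and write $u=u(1)\in[3/16,1/4]$ for its product bound.

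The transformed population has prognostic score $(1+3m)/4$, so it lies in $\mathcal M_s$. Its reward increases in $t$ with slope at least $\int(1-m)/2\ge1/8$. Its target is therefore $t^*=2\lambda/u\le1$. With probability at least $1/2$,

$$R(t^*)-R(\hat t)\ge\frac{2\lambda}8\Big\{\frac1u-\frac1{u+c_0r(n)}\Big\}\ge c_1\lambda\,r(n).\qquad□$$
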